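# Sharp Fixed-Time Stability of the Proximal Dynamical System for Solving MVIPs

Claude

*Autonomous unpublished manuscript*

*Abstract*—**In this paper, the modified proximal dynamical system of Garg, Baranwal, Gupta and Benosman is shown to solve a strongly monotone mixed variational inequality problem (MVIP) in a fixed time for every step-size $\lambda>0$ and all exponents $0<\alpha_1<1<\alpha_2$, without global Lipschitz continuity. It suffices that the operator be locally Lipschitz and that its growth ratio $\Lambda(r)$ satisfy $\int^\infty r^{-\alpha_2}\log\Lambda(r)\,dr<\infty$. This condition is exact: every growth bound that violates it admits a three-dimensional counterexample. For $\mu$-strongly monotone, $L$-Lipschitz operators, the worst-case settling time is determined up to absolute constants in all the parameters. For fixed gains and exponents, it is of order $1+1/(\lambda\mu)+\log(L/\mu)$. It is therefore logarithmic in $L/\mu$ for $\lambda\ge1/\mu$, whereas it is at least of order $(L/\mu)^2$ for the step-sizes allowed by the original theorem.**

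*Index Terms*—**Mixed variational inequality problem; Proximal dynamical system; Fixed-time stability; Settling time**

## I. Introduction

Mixed variational inequality problems (MVIPs) give a common form to composite convex minimization, saddle-point problems and Nash equilibrium problems (see, e.g., [2]). One way to solve them is to follow a dynamical system whose equilibrium point is the solution. The equilibrium point is finite-time stable [3] if trajectories reach it in a finite time, and fixed-time stable [4] if this time is bounded over all initial conditions.

In [1], the authors obtain fixed-time stability by rescaling the proximal dynamical system with two powers, $\alpha_1$ and $\alpha_2$, of its residual. Their main result [1, Theorem 1] assumes that the operator is $\mu$-strongly monotone and globally $L$-Lipschitz, that the step-size satisfies $\lambda<2\mu/L^2$, and that both exponents are sufficiently close to one. The restriction on the exponents has since been removed; see [5, Theorem 3.5 and Section 5.2], where Lipschitz continuity and $\lambda<2\mu/L^2$ are retained. Other variants use a forward-backward-forward vector field [6], time-varying gains under strong pseudomonotonicity [7], or dynamics designed for certain non-monotone problems [8]. There are also general rescaling theorems. The one in [9] applies to exponentially stable systems with a globally Lipschitz vector field, and [10, Theorem 4] applies to smooth vector fields under a definiteness condition on the Jacobian.

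The present paper keeps the dynamical system of [1] unchanged and makes three contributions:

(i) Fixed-time stability is proved for all step-sizes and exponents, with an explicit settling-time bound. Global Lipschitz continuity is replaced by a growth condition which admits every polynomial, and even growth like $\exp(\|x\|^\beta)$ with $\beta<\alpha_2-1$ (Theorem 1);

(ii) For Lipschitz operators, this bound is shown to be optimal up to absolute constants. The larger step-sizes reduce the dependence on $L/\mu$ from quadratic to logarithmic (Theorem 2);

(iii) The growth condition is shown to be the weakest possible one (Theorem 3).

The Lyapunov function used below is not new. It is the regularized gap function of [11] plus a squared distance, and functions of this type yield convergence of the unscaled projected dynamics without a small step-size [12], [13]. For globally Lipschitz operators, it could be combined with the argument of [9] to obtain fixed-time stability, with a bound polynomial in $L/\mu$. The decay of a gap function at unit rate is likewise familiar from best-response dynamics [14], [15], and the time reparameterization is taken from [1, Appendix A]. The new ingredient is a bound on the total time that the residual, which need not decrease, spends in a given interval. This bound involves the operator only on a ball whose radius is comparable to the residual, and only through a logarithm.

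Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $|I|$ is the Lebesgue measure of $I\subseteq\mathbb R$, and $\delta_{\mathcal C}$ is the indicator function of a set $\mathcal C$.

## II. Problem Description

Let $F:\mathbb R^n\to\mathbb R^n$ be an operator and let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous and convex. The MVIP asks for $x^*\in\mathbb R^n$ such that
$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathbb R^n,\tag{1}$$
or equivalently, $0\in F(x^*)+\partial g(x^*)$. For $\lambda>0$, the solutions of (1) are the fixed points of
$$y(x):=\operatorname{prox}_{\lambda g}(x-\lambda F(x)),\tag{2}$$
where $\operatorname{prox}_h(u):=\arg\min_w\{h(w)+\frac12\|w-u\|^2\}$. The modified proximal dynamical system of [1] is
$$\dot x=-\left(\kappa_1\|x-y(x)\|^{\alpha_1-1}+\kappa_2\|x-y(x)\|^{\alpha_2-1}\right)(x-y(x)),\tag{3}$$
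where $\kappa_1,\kappa_2>0$, $0<\alpha_1<1<\alpha_2$, and the right-hand side is zero when $y(x)=x$.

**Problem 1.** *Determine the step-sizes, exponents and growth rates of $F$ for which (3) is guaranteed to solve (1) in a fixed time, and determine the worst-case settling time.*

**Remark 1.** *The initial condition of (3) may lie outside $\operatorname{dom}g$. The assumptions on $F$ are therefore imposed on all of $\mathbb R^n$, which is also how they are used in the proof of [1, Theorem 1].*

## III. Preliminaries

**Definition 1.** *An equilibrium point $x^*$ is **globally finite-time stable** if it is Lyapunov stable and every solution reaches it at a finite first time $T(x(0))$ and remains there. It is **fixed-time stable** if, in addition, $\sup_{x(0)\in\mathbb R^n}T(x(0))<\infty$.*

The following assumption is made throughout.

**Assumption 1.** *The operator $F$ is:*

*(i) Strongly monotone with modulus $\mu>0$, i.e., $\langle F(x)-F(w),x-w\rangle\ge\mu\|x-w\|^2$ for all $x,w\in\mathbb R^n$.*

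*(ii) Locally Lipschitz continuous.*

Two standard facts from [16] are needed. First, $F+\partial g$ is maximally and strongly monotone, so (1) has exactly one solution $x^*$. Second, for a proper, lower semi-continuous convex function $h$, the map $\operatorname{prox}_h$ is non-expansive, and the Moreau envelope $e_h(u):=\min_w\{h(w)+\frac12\|w-u\|^2\}$ is continuously differentiable, with
$$\nabla e_h(u)=u-\operatorname{prox}_h(u)\in\partial h(\operatorname{prox}_h(u)).$$

**Definition 2.** *The **growth ratio** of $F$ is*
$$\Lambda(r):=\sup_{0<\|w\|\le r}\frac{\|F(x^*+w)-F(x^*)\|}{\|w\|},\qquad r>0.\tag{4}$$

The function $\Lambda$ is finite, non-decreasing and at least $\mu$. If $F$ is $L$-Lipschitz, then $\Lambda\le L$.

The gains and exponents enter the analysis through
$$\phi(r):=\frac{r}{\kappa_1r^{\alpha_1}+\kappa_2r^{\alpha_2}},\qquad
\Theta:=\int_0^\infty\frac{\phi(r)}{r}\,dr=\frac{\pi}{(\alpha_2-\alpha_1)\kappa_1^{1-\theta}\kappa_2^{\theta}\sin\pi\theta},\tag{5}$$
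where $\theta:=\frac{1-\alpha_1}{\alpha_2-\alpha_1}$. The function $\phi$ tends to zero at $0$ and at $\infty$. It increases strictly up to
$$r_*:=\left(\frac{\kappa_1(1-\alpha_1)}{\kappa_2(\alpha_2-1)}\right)^{1/(\alpha_2-\alpha_1)}$$
and decreases strictly thereafter. Let $\phi_*:=\phi(r_*)$. Since $\phi(r)/r$ is decreasing,
$$\phi(r)\ge\frac{r}{r_*}\phi_*\ \text{ for }0<r\le r_*,\qquad\text{and hence}\qquad\phi_*\le\Theta.\tag{6}$$

**Lemma 1.** *Let $E:[s_0,\infty)\to\mathbb R$ be locally Lipschitz and non-increasing, and let $\psi$ be continuous and positive on $[E_1,E_2]$. If $E\in[E_1,E_2]$ and $-\dot E\ge\psi(E)$ almost everywhere on a measurable set $I$, then $|I|\le\int_{E_1}^{E_2}du/\psi(u)$.*

*Proof:* The set $J:=E^{-1}([E_1,E_2])$ is an interval, and $|I|\le\int_J-\dot E/\psi(E)\,ds$. The claim follows by a change of variables. ■

## IV. Modified Proximal Dynamical System

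Fix $\lambda>0$ and set
$$m:=\lambda\mu,\qquad q:=1+\frac1m.$$
In the proofs of this section, the coordinates are translated so that $x^*=0$. Define
$$A(x):=\lambda(F(x)-F(0)),\qquad h(x):=\lambda\big(g(x)-g(0)+\langle F(0),x\rangle\big).$$
Then $A$ is $m$-strongly monotone, $A(0)=0$, and $y(x)=\operatorname{prox}_h(x-A(x))$. By (1), $h\ge h(0)=0$.

The analysis is first carried out for the nominal system
$$\frac{dx}{ds}=d(x):=y(x)-x,\tag{7}$$
whose vector field is locally Lipschitz and vanishes only at the origin. Along its solutions, a dot denotes $d/ds$, and the argument $x$ is often omitted. The vector $v:=x-A-y$ belongs to $\partial h(y)$, so that
$$A+v=-d,\qquad\langle v,y\rangle\ge h(y)\ge0.\tag{8}$$
Introduce the locally Lipschitz functions
$$W(x):=\tfrac12\|A\|^2-e_h(x-A)=\langle v,d\rangle+\tfrac12\|d\|^2-h(y),\qquad V(x):=W(x)+\tfrac12\|x\|^2.\tag{9}$$
Both vanish at the origin. Since $\frac12\|d\|^2+\frac12\|x\|^2=\frac12\|y\|^2+\langle x,A+v\rangle$, it follows from (8) that
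$$V=\langle v,y\rangle-h(y)+\langle A,x\rangle+\tfrac12\|y\|^2\ \ge\ \langle A,x\rangle+\tfrac12\|y\|^2\ \ge\ m\|x\|^2+\tfrac12\|y\|^2.\tag{10}$$

The next lemma adapts the gap-function computation of [11]–[13] to the present setting.

**Lemma 2.** *Every solution of (7) exists for all $s\ge0$, converges to the origin, and satisfies, almost everywhere,*
$$\dot W\le-m\|d\|^2-\langle v,d\rangle,\qquad\dot V\le-V/q.\tag{11}$$

*Proof:* The function $s\mapsto A(x(s))$ is locally Lipschitz. Wherever it is differentiable, strong monotonicity applied to difference quotients gives $\langle\dot A,d\rangle\ge m\|d\|^2$. At such points,
$$\dot W=\langle A,\dot A\rangle-\langle v,d-\dot A\rangle=-\langle d,\dot A\rangle-\langle v,d\rangle,$$
which proves the first inequality. Adding $\langle x,d\rangle=-\langle x,A+v\rangle$ yields
$$\dot V\le-\left(m\|d\|^2+\langle v,y\rangle+\langle A,x\rangle\right).$$
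On the other hand, (10), $h\ge0$ and $\frac12\|y\|^2\le\|x\|^2+\|d\|^2\le\frac1m\langle A,x\rangle+\|d\|^2$ give
$$V\le q\left(m\|d\|^2+\langle v,y\rangle+\langle A,x\rangle\right).$$
This proves the second inequality. Global existence and convergence follow from $V\ge m\|x\|^2$. ■

The following lemma takes the place of global Lipschitz continuity. It compares $x$ with test points of norm at most $2b$, where $b$ bounds the residual, so that $\Lambda$ never has to be evaluated at $\|x\|$.

**Lemma 3.** *Let $b>0$ and $K:=\Lambda(2b)/\mu\ge1$. If a solution of (7) satisfies $\|d\|\le b$ at some time $s_0$, then*
$$\|v\|\le M:=2mK^2q^3b\qquad\text{for all }s\ge s_0.$$

*Proof:* If $\|w\|\le2b$, then $\|A(w)\|\le mK\|w\|$. As in the classical proof of local boundedness of monotone operators [17], monotonicity is tested against such points. For every $x\in\mathbb R^n$,
$$\langle A(x),w-x\rangle\le\langle A(w),w-x\rangle-m\|w-x\|^2\le\frac{\|A(w)\|^2}{4m}\le mK^2b^2.\tag{12}$$

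Consider first the time $s_0$. The points $x$ and $-d$ differ by $y$. Hence, strong monotonicity and (8) give
$$m\|y\|^2\le\langle A(x)-A(-d),y\rangle\le-\langle d+A(-d),y\rangle\le(1+mK)b\|y\|,$$
and so $\|y\|\le Kqb$. Next, take $w=-2d$ in (12), for which $w-x=-(y+d)$. Together with (8), this yields
$$-\langle A,d\rangle\le mK^2b^2+\langle A,y\rangle\le mK^2b^2+b\|y\|.$$
Substituting $x=y-d$ in the equality in (10), and using (8) again, results in
$$V(x(s_0))\le-\langle A,d\rangle-\langle d,y\rangle+\tfrac12\|y\|^2\le K^2b^2\left(m+2q+\tfrac12q^2\right)\le mK^2q^3b^2.\tag{13}$$
The last step uses $m(q^3-1)=q^2+q+1\ge2q+\frac12q^2$.

By Lemma 2, the bound $V\le mK^2q^3b^2$ persists for $s\ge s_0$. Maximizing (12) over $\|w\|\le2b$ and using (10) gives
$$2b\|A\|\le\langle A,x\rangle+mK^2b^2\le2mK^2q^3b^2,$$
so $\|A\|\le M/2$. Moreover, the Cauchy–Schwarz inequality, (10) and $1+2m\le(mq)^2$ give
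$$\|d\|^2\le(\|x\|+\|y\|)^2\le\left(\tfrac1m+2\right)V\le(1+2m)K^2q^3b^2\le(M/2)^2.$$
Since $v=-A-d$, the proof is complete. ■

The central estimate can now be stated.

**Proposition 1.** *For every solution of (7) and all $0<a\le b$, the set $I:=\{s\ge0:a\le\|d(x(s))\|\le b\}$ satisfies*
$$|I|\le\max\left\{2,\frac1m\right\}\log\frac ba+\log(5q^3)+2\log\frac{\Lambda(2b)}\mu.\tag{14}$$

*Proof:* Assume that $I\neq\emptyset$, let $s_0:=\min I$, and let $K$ and $M$ be as in Lemma 3. The value $h(x(s))$ may be infinite, so $h$ is replaced by its minorant
$$\tilde h(w):=\sup_{s\ge s_0}\left\{h(y_s)+\langle v_s,w-y_s\rangle\right\},$$
where $y_s$ and $v_s$ are the values of $y$ and $v$ at time $s$. The function $\tilde h$ is convex, finite at the origin, and $M$-Lipschitz by Lemma 3. For every $s\ge s_0$, it satisfies $\tilde h(y_s)=h(y_s)$ and $v_s\in\partial\tilde h(y_s)$. Consequently, along the solution,
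$$D:=\tilde h(x)-\tilde h(y)+\langle v,d\rangle\in[0,2M\|d\|].$$
By (9), the locally Lipschitz function $E(s):=W(x(s))+\tilde h(x(s))$ equals $\frac12\|d\|^2+D$.

Since $x(s+\tau)=(1-\tau)x(s)+\tau y_s+o(\tau)$, convexity and Lipschitz continuity of $\tilde h$ imply that $\frac d{ds}\tilde h(x)\le\tilde h(y)-\tilde h(x)$ almost everywhere. Combining this with (11) gives, for almost every $s\ge s_0$,
$$-\dot E\ge m\|d\|^2+D=E+\left(m-\tfrac12\right)\|d\|^2.\tag{15}$$
In particular, $E$ is non-increasing, and $\frac12a^2\le E\le\frac12b^2+2Mb$ on $I$. There are two cases.

(i) Let $m\ge\frac12$. Lemma 1 with $\psi(u)=u+(m-\frac12)a^2$ gives
$$|I|\le\log\frac{mb^2+2Mb}{ma^2}=2\log\frac ba+\log\left(1+\frac{2M}{mb}\right).$$

(ii) Let $m<\frac12$. Then (15) implies $-\dot E\ge2mE$. By Lemma 1, the part of $I$ on which $E\le\frac12b^2$ has measure at most $\frac1m\log\frac ba$. On the rest of $I$, apply Lemma 1 with $\psi(u)=u-(\frac12-m)b^2$ on $[\frac12b^2,\frac12b^2+2Mb]$. That part has measure at most $\log(1+\frac{2M}{mb})$.

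In both cases, (14) follows from $1+\frac{2M}{mb}=1+4K^2q^3\le5K^2q^3$. ■

The main result follows by integrating (14) over the level sets of $\phi$.

**Theorem 1.** *Let Assumption 1 hold, and let $\lambda,\kappa_1,\kappa_2>0$ and $0<\alpha_1<1<\alpha_2$ be arbitrary. Then (3) has a unique solution on $[0,\infty)$ from every initial condition, and $x^*$ is globally finite-time stable, with*
$$T(x(0))\le\max\left\{2,\frac1{\lambda\mu}\right\}\Theta+\phi_*\log(5q^3)+2\int_{r_*}^\infty\log\frac{\Lambda(2r)}\mu\,|\phi'(r)|\,dr.\tag{16}$$
*The point $x^*$ is fixed-time stable whenever*
$$\int_1^\infty r^{-\alpha_2}\log\frac{\Lambda(r)}\mu\,dr<\infty.\tag{17}$$
*If $\Lambda\le L$, in particular if $F$ is $L$-Lipschitz, then*
$$T(x(0))\le\max\left\{2,\frac1{\lambda\mu}\right\}\Theta+\phi_*\log\left(5\Big(1+\frac1{\lambda\mu}\Big)^3\frac{L^2}{\mu^2}\right).\tag{18}$$

*Proof:* Let $x(s)$ solve (7) with $x(0)\ne0$. By uniqueness for (7), it never reaches the origin. Put
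$$t(s):=\int_0^s\phi(\|d(x(\tau))\|)\,d\tau,\qquad T:=\lim_{s\to\infty}t(s).\tag{19}$$
For $0<u<\phi_*$, the set $\{r:\phi(r)\ge u\}$ is a compact interval $[a(u),b(u)]\subset(0,\infty)$ containing $r_*$. Tonelli's theorem gives
$$T=\int_0^{\phi_*}\big|\{s:a(u)\le\|d(x(s))\|\le b(u)\}\big|\,du,\qquad
\int_0^{\phi_*}\log\frac{b(u)}{a(u)}\,du=\int_0^\infty\frac{\phi(r)}r\,dr=\Theta.$$
Insert (14) in the first integral, and substitute $u=\phi(r)$, $r>r_*$, in the term containing $\Lambda$. This bounds $T$ by the right-hand side of (16).

The time $T$ is finite even when that bound is infinite. Indeed, by Lemma 2, there is $\bar b\ge r_*$ such that $\|d\|\le\bar b$ along the given solution, and $b(u)$ may be replaced by $\min\{b(u),\bar b\}$ before (14) is applied.

Away from the origin, (3) reads $dx/dt=d(x)/\phi(\|d(x)\|)$, and this vector field is locally Lipschitz. Thus, the unique solution of (3) on $[0,T)$ is $x(s(t))$, where $s(\cdot)$ is the inverse of $t(\cdot)$. It tends to the origin as $t\uparrow T$, and $V$ is non-increasing along it. The vector field of (3) is continuous at the origin, since its norm is $\kappa_1\|d\|^{\alpha_1}+\kappa_2\|d\|^{\alpha_2}$. Extension by zero therefore gives a solution on $[0,\infty)$.

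No solution of (3) can leave the origin. Otherwise, it would vanish at some $t_1$ and be non-zero on $(t_1,t_2]$, and $0<V(x(t_2))\le V(x(t))\to0$ as $t\downarrow t_1$ would be a contradiction. Hence, solutions are unique and $T(x(0))=T$. Lyapunov stability follows from $m\|x(t)\|^2\le V(x(0))$ and the continuity of $V$.

Finally, $|\phi'(r)|\le(\alpha_2-1)\phi(r)/r\le(\alpha_2-1)\kappa_2^{-1}r^{-\alpha_2}$ for $r\ge r_*$. Therefore, (17) makes the bound (16) finite. The bound (18) follows from $\int_{r_*}^\infty|\phi'(r)|\,dr=\phi_*$. ■

**Remark 2.** *The choice $g=\delta_{\mathcal C}$ gives the same result for the modified projected dynamical system. The strong monotonicity may also come from $g$. If $g-\frac\sigma2\|\cdot\|^2$ is convex for some $\sigma>0$, then the optimality condition for (2) shows that $y$ is unchanged when $(F,g,\lambda)$ is replaced by*
$$\left(F+\sigma\,\mathrm{Id},\ \ g-\tfrac\sigma2\|\cdot\|^2,\ \ \frac\lambda{1+\lambda\sigma}\right).$$
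*Theorem 1 thus applies, for every $\lambda>0$, as soon as $F+\sigma\,\mathrm{Id}$ satisfies Assumption 1.*

## V. Sharpness of the Settling Time and the Growth Condition

For $L\ge\mu$, let $T^\star$ be the supremum of the settling time of (3) over all dimensions, all functions $g$, all $\mu$-strongly monotone $L$-Lipschitz operators $F$, and all initial conditions. The next theorem determines $T^\star$ up to numerical constants.

**Theorem 2.** *For all $\lambda,\kappa_1,\kappa_2>0$, $0<\mu\le L$ and $0<\alpha_1<1<\alpha_2$,*
$$\frac17\,\bar T\le T^\star\le4\,\bar T,\qquad\text{where}\quad\bar T:=\left(1+\frac1{\lambda\mu}\right)\Theta+\phi_*\log\frac L\mu.$$
*The lower bound already holds for linear operators and indicator functions on $\mathbb R^2$.*

*Proof:* The upper bound follows from (18) and (6), because $\max\{2,1/m\}\le q+1$ and $\log(5q^3)\le3q-1$.

For the lower bound, identify $\mathbb R^2$ with $\mathbb C$ and take
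$$\lambda F(x)=\zeta x,\qquad\zeta:=\lambda\left(\mu+i\sqrt{L^2-\mu^2}\right).\tag{20}$$
Let $g=\delta_{\mathcal C}$ with $0\in\mathcal C$, so that $x^*=0$. If $\mathcal C=\mathbb C$, then $\|d\|$ is proportional to $e^{-ms}$ along (7). If $\mathcal C=\{0\}$, it is proportional to $e^{-s}$. Letting $\|x(0)\|\to\infty$ in (19) gives
$$T^\star\ge\max\{1,1/m\}\,\Theta\ge q\Theta/2.\tag{21}$$

Now let $\epsilon\in(0,1)$ and suppose that $\lambda L\ge4/\epsilon$. Then $N:=|1-\zeta|\ge\lambda L-1$ satisfies $\epsilon N-1\ge\epsilon\lambda L/2$. Let $\mathcal C$ be the closed disc of radius $R:=r_*/(1+\epsilon)$ about the origin, and start (7) with $|x(0)|=\epsilon R$. As long as $N|x|\ge R$,
$$y=\frac{R(1-\zeta)x}{N|x|},\qquad\frac d{ds}|x|=\frac{R(1-m)}N-|x|.$$
Hence, $p:=N|x|/R+m-1$ obeys $\dot p=-p$ while it falls from $\epsilon N+m-1$ to $m$. This phase lasts for the time
$$\log\left(1+\frac{\epsilon N-1}m\right)\ge\log\frac{\epsilon L}{2\mu}.$$
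During it, $|y|=R$ and $|x|\le\epsilon R$, so $(1-\epsilon)R\le|d|\le r_*$. By (6) and (19),
$$T^\star\ge\frac{1-\epsilon}{1+\epsilon}\,\phi_*\log\frac{\epsilon L}{2\mu}.\tag{22}$$

If $\lambda L\ge8$, then (22) with $\epsilon=\frac12$, together with (6) and (21), gives
$$\phi_*\log(L/\mu)\le3T^\star+\Theta\log4\le5T^\star.$$
If $\lambda L<8$, then $\log(L/\mu)\le L/(e\mu)<3/m$, and so $\phi_*\log(L/\mu)\le3T^\star$. In either case, (21) yields $\bar T\le7T^\star$. ■

**Corollary 1.** *If $\lambda<2\mu/L^2$, as required in [1, Theorem 1], then $T^\star\ge\Theta L^2/(2\mu^2)$. If $\lambda\ge1/\mu$, then $T^\star\le2\Theta+\phi_*\log(40L^2/\mu^2)$.*

*Proof:* The two claims follow from (21) and (18), respectively. ■

**Remark 3.** *It is essential that the proximal map comes from a convex function. Keep $F$ as in (20), put $\beta:=\operatorname{Im}\zeta$, and replace $\lambda\partial g$ by the maximally monotone map $x\mapsto-i\beta x/2$. The nominal system becomes*
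$$\dot x=-\frac{m+i\beta/2}{1-i\beta/2}\,x,$$
*which is unstable when $\lambda(L^2-\mu^2)>4\mu$. Therefore, no argument that applies to general monotone inclusions can cover all step-sizes.*

The final result shows that (17) cannot be weakened, whatever the parameters.

**Theorem 3.** *Fix $\lambda,\mu,\kappa_1,\kappa_2>0$ and $0<\alpha_1<1<\alpha_2$. For a continuous non-decreasing function $\Gamma:[0,\infty)\to[\mu,\infty)$, the following are equivalent:*

*(i) For every MVIP satisfying Assumption 1 with $\Lambda\le\Gamma$, the solution is a fixed-time stable equilibrium point of (3).*

*(ii) $\int_1^\infty r^{-\alpha_2}\log(\Gamma(r)/\mu)\,dr<\infty$.*

*If (ii) fails, a counterexample to (i) exists with $n=3$ and $g$ the indicator function of the second-order cone.*

The implication (ii) $\Rightarrow$ (i) is contained in Theorem 1. The counterexample is constructed in Appendix A. For instance, the growth bound $\Gamma(r)=\mu\exp(r^\beta)$, $\beta>0$, guarantees fixed-time stability if and only if $\beta<\alpha_2-1$.

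## VI. Examples

Let $\kappa_1=\kappa_2=1$, $\alpha_1=\frac12$ and $\alpha_2=\frac32$, so that $\Theta=\pi$ and $\phi_*=\frac12$. Take $\mu=1$ and $L=10^3$. By Corollary 1, the worst-case settling time exceeds $1.5\times10^6$ for every $\lambda<2\mu/L^2$. With $\lambda=1$, every problem in the class is solved from every initial condition by time $2\pi+\frac12\log(4\times10^7)<15.1$. This compares continuous times at equal gains, and does not compare iteration counts of a discretization.

Next, consider the elastic-net Poisson regression problem
$$\min_{x\in\mathbb R^n}\ \sum_{j=1}^N\left(e^{\langle b_j,x\rangle}-a_j\langle b_j,x\rangle\right)+\beta_2\|x\|^2+\beta_1\|x\|_1,\qquad\beta_1,\beta_2>0.$$
Let $g=\beta_1\|\cdot\|_1$ and let $F$ be the gradient of the remaining terms. If some $b_j\ne0$, then $F$ is not globally Lipschitz, so [1, Theorem 1] does not apply. However, Assumption 1 holds with $\mu=2\beta_2$, and $\log\Lambda(r)=O(r)$ as $r\to\infty$. Theorem 1 gives fixed-time convergence for every $\lambda>0$, $\alpha_1\in(0,1)$ and $\alpha_2>2$.

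## VII. Conclusions

For strongly monotone, locally Lipschitz operators, the modified proximal dynamical system converges in a finite time for all step-sizes and exponents. An integral test identifies exactly the growth bounds that make this time uniform in the initial condition. For Lipschitz operators, the worst-case settling time is determined up to absolute constants, and it is logarithmic in the condition number once $\lambda\ge1/\mu$. By (18) and (22), the asymptotic coefficient of $\log(L/\mu)$ lies between $\phi_*$ and $2\phi_*$. Its exact value, and the case of strongly pseudomonotone operators with large step-sizes, are not settled here.

## Appendix A
## Proof of Theorem 3

*Proof:* Suppose that (ii) fails, so that in particular $\Gamma(r)\to\infty$. Write $x=(z,\xi)\in\mathbb C\times\mathbb R$, and let $g=\delta_{\mathcal C}$ with $\mathcal C:=\{(z,\xi):|z|\le\xi\}$. An operator will be built for which certain trajectories spiral tightly around the $\xi$-axis and descend very slowly.

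*Step 1: Choice of scales.* Define $c(\xi):=0$ for $\xi\le0$ and
$$c(\xi):=\frac\lambda9\int_0^\xi\big(\Gamma(\tau/3)-\mu\big)\,d\tau\qquad\text{for }\xi>0.$$
This function is convex, non-decreasing, and continuously differentiable on $(0,\infty)$. For $r>0$,
$$3c(3r)\le\lambda r\big(\Gamma(r)-\mu\big),\qquad c(r)\ge\frac{\lambda r}{18}\big(\Gamma(r/6)-\mu\big).\tag{23}$$
Thus, $c(\xi)/\xi\to\infty$ and $\int^\infty\xi^{-\alpha_2}\log c(\xi)\,d\xi=\infty$.

Choose $\xi_1\ge1$ such that $c(\xi)\ge8(m+1)\xi$ for $\xi\ge\xi_1$. Given $\xi_j$, put $a_j:=4\xi_j$, choose $b_j>a_j$ such that
$$\int_{a_j}^{b_j}\tau^{-\alpha_2}\log\frac{c(\tau)}{3c(a_j)}\,d\tau\ge j,\tag{24}$$
and put $\xi_{j+1}:=b_j+2$. Finally, let
$$H_j:=c(\xi_{j+1})-c(\xi_j)>0,\qquad c_j:=\min\{(c-c(\xi_j))^+,H_j\},$$
where $u^+:=\max\{u,0\}$. Note that $\sum_jc_j=(c-c(\xi_1))^+$.

*Step 2: The operator.* Let $\zeta_j:=2^{-j}+i\beta_j$ and $\omega_k:=1-m-\sum_{j\le k}\zeta_j$. Choose the real numbers $\beta_1,\beta_2,\dots$ successively, each so large that
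$$|\zeta_k|\le\tfrac43|\omega_k|,\qquad\varepsilon_k:=\frac{9c(b_k)}{8|\omega_k|}\le1,\qquad|\zeta_j|\varepsilon_k\le2H_j\ \text{ for all }j<k.\tag{25}$$
On the compact convex set $\mathcal D_j:=\{(p,\sigma)\in\mathbb C\times\mathbb R:|p|\le2\sigma,\ \sigma\le H_j\}$, define
$$G_j(p,\sigma):=\left(p/\zeta_j,\ c^{-1}(c(\xi_j)+\sigma)\right).$$
This map is continuous and strongly monotone, with some modulus $\nu_j>0$, because $\operatorname{Re}(1/\zeta_j)>0$ and $c$ is strictly increasing and Lipschitz on $[\xi_j,\xi_{j+1}]$. A continuous, strongly monotone variational inequality on a compact convex set has exactly one solution [2]. Hence, for each $x\in\mathbb R^3$, there is a unique $w=:B_j(x)\in\mathcal D_j$ with
$$\langle G_j(w)-x,w'-w\rangle\ge0\quad\text{for all }w'\in\mathcal D_j.\tag{26}$$
Adding two instances of (26) gives $\langle B_j(x)-B_j(x'),x-x'\rangle\ge\nu_j\|B_j(x)-B_j(x')\|^2$. So $B_j$ is monotone and Lipschitz. It has two further properties.

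(a) *$\|B_j(x)\|\le3c_j(\xi+2|z|)$ for all $x$.* Write $B_j(x)=w=(p,\sigma)$. Taking $w'=0$ in (26) gives
$$\sigma\,c^{-1}(c(\xi_j)+\sigma)\le\langle G_j(w),w\rangle\le\langle x,w\rangle\le\sigma(\xi+2|z|).$$
Therefore, $\sigma\le c_j(\xi+2|z|)$, and the claim follows from $\|w\|\le3\sigma$.

(b) *If $\xi\ge\xi_j$ and $|\zeta_jz|\le2c_j(\xi)$, then $B_j(x)=(\zeta_jz,c_j(\xi))$.* Indeed, this point $w$ lies in $\mathcal D_j$, and $x-G_j(w)=(0,(\xi-\xi_{j+1})^+)$. The latter vector is non-zero only if $c_j(\xi)=H_j$, so (26) holds.

Now define
$$\lambda F(x):=mx+\sum_{j\ge1}B_j(x).$$
By (a), only finitely many terms are non-zero on any bounded set. Hence, $F$ satisfies Assumption 1. Also, $F(0)=0$, so $x^*=0$. By (a) and (23),
$$\lambda\|F(x)\|\le m\|x\|+3c(3\|x\|)\le\lambda\Gamma(\|x\|)\|x\|,$$
and thus $\Lambda\le\Gamma$.

*Step 3: A slow trajectory.* Fix $k$ and set
$$P:=|\omega_kz|,\qquad Q(\xi):=c(\xi)-c(\xi_1)+(m-1)\xi,\qquad\eta:=\tfrac12(P-Q(\xi)).$$
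Consider the region $\mathcal R:=\{(z,\xi):a_k\le\xi\le b_k,\ 0\le\eta\le\xi\}$. In this region, convexity gives $c(\xi_1)\le c(\xi_k)\le c(\xi)/4$. By the choice of $\xi_1$,
$$\tfrac12c(\xi)\le Q(\xi)\le P\le Q(\xi)+2\xi\le\tfrac98c(\xi).\tag{27}$$
It follows from (25) that $|z|\le\varepsilon_k\le1$, that $|\zeta_kz|\le\frac32c(\xi)\le2c_k(\xi)$, and that $|\zeta_jz|\le2H_j=2c_j(\xi)$ for $j<k$. So (b) applies for all $j\le k$. By (a), $B_j(x)=0$ for $j>k$, since $\xi+2|z|\le\xi_{k+1}$. Consequently, $x-\lambda F(x)=(\omega_kz,-Q(\xi))$ on $\mathcal R$. As $P\ge Q(\xi)>0$, the projection of this point onto $\mathcal C$ is
$$y(x)=\eta\,(\omega_kz/P,\,1).$$
With $\gamma:=\operatorname{Re}\omega_k\in[-m,1]$, the nominal system (7) on $\mathcal R$ gives
$$\dot\xi=\eta-\xi,\qquad\dot P=\gamma\eta-P,\qquad2\dot\eta=\gamma\eta-P+Q'(\xi)(\xi-\eta).$$
On the boundary $\eta=0$, one has $2\dot\eta=\xi c'(\xi)-c(\xi)+c(\xi_1)>0$ by convexity. On the boundary $\eta=\xi$, one has $2\dot\eta=(\gamma-2)\xi-Q(\xi)<0$.

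Start the solution at a point $x_k$ with $\xi=b_k$ and $\eta=b_k/2$. By these two inequalities, $0<\eta<\xi$ and $\dot\xi<0$ hold until $\xi$ reaches $a_k$. This happens at a finite time $S$, because the solution converges to the origin by Lemma 2.

*Step 4: Its settling time.* On $[0,S]$, one has $-\dot P/P\le1+m\xi/P\le2$. By (27), for each $\tau\in[a_k,b_k]$, the descent from $\xi=\tau$ to $\xi=a_k$ therefore takes the time
$$\big|\{s\in[0,S]:\xi(s)\le\tau\}\big|\ge\frac12\log\frac{c(\tau)}{3c(a_k)}.\tag{28}$$
Furthermore, $|z|\le1$ and $\xi\ge4$ imply
$$1\le\max\{\eta-1,\xi-\eta\}\le\|d\|\le\xi+1\le2\xi.$$
Hence,
$$\phi(\|d\|)\ge\frac{(2\xi)^{1-\alpha_2}}{\kappa_1+\kappa_2}\ge\frac{2^{1-\alpha_2}(\alpha_2-1)}{\kappa_1+\kappa_2}\int_\xi^{b_k}\tau^{-\alpha_2}\,d\tau.$$
Integrating over $[0,S]$, exchanging the order of integration, and using (19), (28) and (24) yields
$$T(x_k)\ge\frac{(\alpha_2-1)\,k}{2^{\alpha_2}(\kappa_1+\kappa_2)}.$$
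The operator $F$ does not depend on $k$, so its settling-time function is unbounded, and (i) fails. ■
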